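# Nonparametric estimation of the ruin time density in Lévy risk models: a universal parametric rate under the safety loading condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The expected discounted penalty function is the Laplace transform of a density in time. For the unit penalty, this is the density $p$ of the ruin time. We estimate this density itself, by shuffling the claims of one surplus path observed continuously on $[0,T]$. For every spectrally negative Lévy surplus with non-negative mean, the mean squared error at almost every $t$ is at most $550\,p(t)/T$. The MISE is therefore at most $550/T$, whatever the model and the initial capital. No smoothing parameter, regularity or further moment is needed, and the bound extends to all square integrable penalties.

The sign of the mean is decisive. Consider compound Poisson models with intensity at most $\lambda\ge 1/t$, arbitrary initial capital, and expected claims at most $1+\eta$ times the premium, where $0\le\eta\le1$. We show that the minimax $L^1$ risk on $[0,t]$ is of order $1\wedge\{(1+\eta\sqrt{\lambda t})\,t/T\}^{1/2}$.

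In the compound Poisson model with non-negative loading and a finite horizon, we also obtain the parametric rate for the density of the surplus before ruin and, under a tail condition, of the deficit. No joint law of two of the three variables can be estimated uniformly consistently in total variation.

**MSC2020 subject classifications:** Primary 62G07, 62P05; secondary 60G51, 62C20.

**Keywords and phrases:** ruin time, Gerber–Shiu function, Lévy risk model, density estimation, minimax rate, concentration function.

## 1. Introduction

### 1.1. The statistical problem

Let $U_t=u+Y_t$ be the surplus of an insurer with initial capital $u\ge0$. The process $Y$ is a Lévy process without upward jumps, whose paths are not non-increasing. Its Laplace exponent is:

$$\Psi(a):=\log\mathbb E e^{aY_1}=ba+\frac{\sigma^2a^2}{2}+\int_{(0,\infty)}\big(e^{-az}-1+az\mathbf 1_{z\le1}\big)\,\nu(dz),\qquad a\ge0. \tag{1}$$

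The main example is the *classical model*:

$$Y_t=ct-\sum_{k=1}^{N_t}X_k, \tag{2}$$

with premium rate $c>0$, Poisson arrivals of intensity $\lambda$, and i.i.d. positive claims of mean $\mu$. Here $\nu$ is $\lambda$ times the law of a claim, which need not have a density. We write $\theta:=\lambda\mu/c$.

The following assumption is in force only where we say so. It allows a zero loading.

**Assumption 1** (safety loading condition). $\mathbb E Y_1\ge0$. In the classical model, this reads $\theta\le1$.

The ruin time is $\tau:=\inf\{t\ge0: U_t<0\}$. We leave aside the case where $u=0$ and $Y$ has unbounded variation, in which $\tau=0$. A *penalty* is a measurable function $w\ge0$ such that $w_\tau:=w(U_{\tau-},|U_\tau|)\mathbf 1_{\tau<\infty}$ is square integrable. By Proposition 1.3 below, there is a function $p_w$ such that:

$$\mathbb E[w_\tau\mathbf 1_{\tau\in B}]=\int_Bp_w(t)\,dt\qquad\text{for all Borel sets }B\subset(0,\infty).$$

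We write $p$ for $p_w$ when $w=1$.

**Example 1.1.** The usual quantities of ruin theory are integrals of $p_w$:

1. $\int_0^\infty e^{-\delta t}p_w(t)\,dt$ is the expected discounted penalty function of Gerber and Shiu (1998);
2. $\int_0^t p$ is the finite-time ruin probability;
3. $\int_0^\infty d(t)p_w(t)\,dt$ is the value of the penalty under an arbitrary discount curve $d$.

**Observations and goal** The data are the path $(Y_t)_{0\le t\le T}$, and the law of $Y$ is unknown. We want to estimate the function $p_w$.

The statistical literature on ruin deals mostly with the integrals of Example 1.1. Frees (1986) estimated ruin probabilities by reusing the observed claims in different orders. Finite horizons were treated by Loisel, Mazza and Rullière (2008), Qin and Pitts (2012) and Zhang (2017). Laguerre estimators of the Gerber–Shiu function were built by Zhang and Su (2018) in the classical model, and by Zhang and Su (2019) and Su, Yong and Zhang (2019) in other models of type (1). Irie and Shimizu (2024) estimate scale functions in the same way. Yang, Su and Zhang (2019) use a truncated cosine series for the discounted density of the deficit.

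Our starting point is Dussap (2022). In the classical model with $\theta<1$, for fixed $\delta$ and $w$, and under moment and Sobolev–Laguerre conditions, he estimates the Gerber–Shiu function with a MISE (mean integrated squared error) of order $1/T$. No compromise between bias and variance is required. One may ask whether this happens only because the target is a smooth transform of the law of ruin, or whether it holds for that law itself. Bounds for fixed $\delta$ do not decide this, since Laplace inversion is severely ill-posed.

We show that it holds for the law of the ruin time itself. Under Assumption 1 alone, we construct an estimator such that:

$$\mathbb E\big(\hat p(t)-p(t)\big)^2\le 550\,\frac{p(t)}{T}\qquad\text{for almost every }t>0.$$

The density may be discontinuous, the claims may have infinite variance or infinite activity, and a diffusion may be present. To our knowledge, no parametric rate was known for this density, even in a fixed classical model. We also prove that the uniformity over models stops exactly at $\theta=1$, and we find the minimax rate on both sides of this value.

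The proof uses a bound on the ruin time which is of interest in itself: $p(t)\le9/t$ under Assumption 1. For comparison, Dickson and Willmot (2005) give a series for $p$ in the classical model, and Doney and Rivero (2013) give its asymptotics in stable domains of attraction.

Several ingredients have precedents. The estimator applies the sample reuse idea of Frees (1986) to a density. Frees (1994) and Giné and Mason (2007) obtained parametric rates for densities of functions of a *fixed* number of observations, whereas here the number of claims before ruin is unbounded or infinite. Lemma 6.1 starts from the symmetrization of Esseen (1968). Lemma 6.2 splits time as is customary for killed heat kernels, see Bogdan, Grzywny and Ryznar (2010). The variance bound combines Hoeffding's (1948) covariance computation with an allocation of data across scales, in the spirit of Giles (2008).

**Outline of the paper** Notations and the bound on $p$ close this section. Section 2 defines the estimator and states the main theorem. Minimax rates are in Section 3. Section 4 treats the surplus before ruin and the deficit, and Section 5 concludes. The proofs are in Section 6, and the standard results they use are stated in Appendix A.

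### 1.2. Notations and preliminaries on the ruin time

- $x\asymp y$ means that $x/y$ lies between two positive absolute constants.
- $M_t:=\sup_{s\le t}(-Y_s)$ and $\overline Y_t:=\sup_{s\le t}Y_s$.
- For $q\ge0$, $\rho_q$ is the largest solution of the Lundberg equation $\Psi(\rho)=q$.
- $\gamma:=\Psi(2\rho_0)$.

The number $\gamma\ge0$ measures the failure of Assumption 1: it vanishes if and only if the assumption holds.

**Lemma 1.2.** *For all $q\ge0$, we have $\Psi(2\rho_q)-2q\le2(\sqrt q+\sqrt\gamma)^2$. In the classical model:*

$$\Psi(2\rho_q)-2q=\int(1-e^{-\rho_qz})^2\,\nu(dz),\qquad \gamma\le4\lambda(\theta-1)_+^2. \tag{3}$$

**Proposition 1.3.** *For all $u\ge0$ and $t,h>0$:*

$$\mathbb P[t<\tau<t+h]\le 9\,(1+\sqrt{\gamma t})\,\frac ht.$$

*In particular, $\tau$ has a density on $(0,\infty)$, and $p(t)\le9(1+\sqrt{\gamma t})/t$ almost everywhere.*

## 2. The shuffle estimator

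The observed path reveals $Y_T$, the claims $(X_k)$, that is the sizes of the downward jumps, and $\sigma^2$ through the quadratic variation. Draw i.i.d. times $V_k$, uniform on $[0,T]$, and an independent Brownian bridge $B^\circ$ of length $T$. The *shuffled path* is:

$$Y^*_s:=\frac sT\,Y_T+\sigma B^\circ_s-\lim_{\varepsilon\downarrow0}\sum_{X_k>\varepsilon}X_k\Big(\mathbf 1_{V_k\le s}-\frac sT\Big),\qquad 0\le s\le T. \tag{4}$$

This is the representation of Kallenberg (1973) for processes with exchangeable increments. Let $\mathcal E_T$ be the $\sigma$-field generated by $Y_T$ and the unordered collection of claims. By the Lévy–Itô decomposition, (4) gives the conditional law of $(Y_s)_{s\le T}$ given $\mathcal E_T$.

Let $\tau^*$ and $w^*_\tau$ be the ruin time and the penalty of $u+Y^*$, and let $\mathbb E^*$ be the expectation given the data. We set:

$$\hat K_w(B):=\mathbb E^*[w^*_\tau\mathbf 1_{\tau^*\in B}]=\mathbb E[w_\tau\mathbf 1_{\tau\in B}\mid\mathcal E_T],\qquad B\subset(0,T). \tag{5}$$

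The *shuffle estimator* $\hat p_w$ is the density of $\hat K_w$ on $(0,T/16)$, and it is zero on $[T/16,\infty)$. The existence of this density is part of Theorem 2.1.

In the classical model, the estimator is explicit. We have $Y_s^*=cs-\sum_kX_k\mathbf 1_{V_k\le s}$. Let $U^{(k)}$ be the shuffled surplus with the $k$-th claim deleted, and let $\tau^{(k)}$ be its ruin time. Splitting according to the claim that causes ruin gives, for $t<T/16$:

$$\hat p_w(t)=\frac1T\sum_{k=1}^{N_T}\mathbb E^*\Big[w\big(U^{(k)}_t,X_k-U^{(k)}_t\big)\,\mathbf 1\{\tau^{(k)}>t,\ U^{(k)}_t<X_k\}\Big]. \tag{6}$$

This can be evaluated by simulating the times $V_k$. Similarly, the compensation formula gives $p(t)=\mathbb E[\nu((U_t,\infty))\mathbf 1_{\tau>t}]$. When $w=1$, both expressions are right-continuous in $t$, and we always use these versions.

**Theorem 2.1.** *Consider any model (1), any initial capital, any penalty $w$ and any $T>0$. Almost surely, $\hat K_w$ is absolutely continuous on $(0,T/16)$. For almost every $t>0$:*

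$$\mathbb E\big(\hat p_w(t)-p_w(t)\big)^2\le550\,(1+\sqrt{\gamma t})\,\frac{p_{w^2}(t)}{T}. \tag{7}$$

*In the classical model with $w=1$, this holds for every $t>0$.*

**Corollary 2.2.** *Under Assumption 1, for all $t>0$ and $\delta>0$:*

$$\mathbb E\int_0^\infty(\hat p_w-p_w)^2\le\frac{550}{T}\,\mathbb E[w_\tau^2],\qquad \mathbb E\Big(\int_0^t|\hat p-p|\Big)^2\le550\,\frac tT\,\mathbb P[\tau\le t],$$

$$\mathbb E\sup_{d}\Big(\int_0^\infty d(s)\big(\hat p_w(s)-p_w(s)\big)\,ds\Big)^2\le\frac{550}{\delta T}\,\mathbb E[e^{-\delta\tau}w_\tau^2], \tag{8}$$

*where the supremum is over all measurable $d$ with $|d(s)|\le e^{-\delta s}$. Moreover:*

$$\mathbb E\int_0^\infty|\hat p_w-p_w|\le\sqrt{\frac{550}{T}}\int_0^\infty\sqrt{p_{w^2}}.$$

**Remark 2.3.** In the classical model, $\int_0^\infty\mathbb E[e^{-\delta\tau}]\,du$ is the mean of $M$ at an independent exponential time of rate $\delta$, so it is at most $\lambda\mu/\delta$. For $w\le1$, integrating (8) over $u$ thus bounds the MISE of the Gerber–Shiu function by $550c/(\delta^2T)$. This is the rate of Dussap (2022) for $\delta>0$, now with a supremum over all discount curves inside the risk. For $\delta=0$, we do not claim to recover his moment conditions.

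**Remark 2.4.** The record contains only $T/t$ disjoint stretches of length $t$. A histogram of their ruin times, with bin width $h$, has variance about $p(t)\,t/(Th)$. Under Assumption 1 and for $t<T/16$, the bound (7) corresponds to $h\asymp t$, and there is no bias.

We did not optimize the constant $550$. It cannot be replaced by a number below $1$: as $t\downarrow0$, the estimator (6) with $w=1$ tends to $\#\{k:X_k>u\}/T$, whose variance is $p(0)/T$.

The uniform bound also gives a limit law, with no further moment condition.

**Proposition 2.5.** *In the classical model, under Assumption 1, $\sqrt T(\hat p-p)$ converges in law in $L^2(\mathbb R_+)$ to a centered Gaussian element as $T\to\infty$.*

## 3. Convergence rates and the safety loading condition

Fix $c>0$. Let $\mathcal C(\lambda,\eta)$ be the set of classical models with premium rate $c$, intensity at most $\lambda$, and $\theta\le1+\eta$. The minimax risk for the law of the ruin time up to the horizon $t$ is:

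$$\mathcal R(\lambda,\eta,t,T):=\sup_{u\ge0}\ \inf_{\tilde p}\ \sup_{\mathcal C(\lambda,\eta)}\ \mathbb E\int_0^t|\tilde p-p|,$$

where the infimum is over all estimators.

**Theorem 3.1.** *For all $t,T>0$, $\lambda\ge1/t$ and $0\le\eta\le1$:*

$$\mathcal R(\lambda,\eta,t,T)\asymp1\wedge\sqrt{\big(1+\eta\sqrt{\lambda t}\big)\frac tT}.$$

*The shuffle estimator attains this rate without knowing $\lambda$, $\eta$ or $t$.*

For $\eta=0$, the rate is $1\wedge\sqrt{t/T}$ whatever the intensity. By the Cauchy–Schwarz inequality, the order $1/T$ of the MISE in Corollary 2.2 is then optimal too. For any $\eta>0$, letting $\lambda\to\infty$ shows that no estimator is uniformly consistent over all capitals and all models with $\theta\le1+\eta$. So Assumption 1 cannot be relaxed by any fixed amount.

**Remark 3.2.** With a negative loading, many small claims can act as a downward drift. The ruin time then records the size of an earlier large claim, with about $\eta\sqrt{\lambda t}$ distinguishable values. Estimating $p$ becomes as hard as estimating a histogram with that many bins. Theorem 2.1 shows that no such mechanism exists under Assumption 1.

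## 4. The surplus before ruin and the deficit

In this section we work in the classical model with a horizon $t\le T/2$. Let $f_1$ and $f_2$ be the densities of $U_{\tau-}$ and $|U_\tau|$ on the event $\{\tau\le t\}$. Let $\hat f_1$ and $\hat f_2$ be the same densities for the shuffled path. We use the versions given in Section 6.5.

**Theorem 4.1.** *Under Assumption 1, for $i\in\{1,2\}$ and all $x>0$:*

$$\mathbb E\big(\hat f_i(x)-f_i(x)\big)^2\le60\,\frac tT\Big(\frac1x+\rho_{1/t}\Big)f_i(x).$$

*For a fixed model, capital and horizon, it follows that $\mathbb E\|\hat f_1-f_1\|_{L^1}=\mathcal O(T^{-1/2})$. The same holds for $f_2$ if $\sum_{j\ge0}\nu([j,j+1))^{1/2}<\infty$, for instance if the claims have a finite moment of some order greater than $1$.*

So each of the three variables of Gerber and Shiu has a density that can be estimated at the parametric rate. This fails for every pair of them.

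**Proposition 4.2.** *Fix $u\ge0$ and $c,t>0$, and choose two of the variables $\tau$, $U_{\tau-}$, $|U_\tau|$. There is a class of classical models with $\theta\le1/2$, a common intensity, and uniformly bounded claim densities on a common compact interval, with the following property. The minimax total variation risk for the joint law of the two variables on $\{\tau\le t\}$ is bounded below by a positive number that does not depend on $T$.*

## 5. Conclusion

The absence of a bias-variance compromise, found by Dussap (2022) for the Gerber–Shiu function, extends to the density of which this function is the Laplace transform. Under the safety loading condition, one estimator and one constant serve all spectrally negative Lévy models. With a negative loading the uniform result is false, and it is also false for the joint laws.

Our results require continuous observation of the path, and we do not treat data on a grid. The best constant in (7) remains open.

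## 6. Proofs

*Proof of Lemma 1.2.* Let $\Psi_0(a):=\Psi(\rho_0+a)$. Then:

$$\Psi_0(a)=\Psi'(\rho_0+)\,a+\frac{\sigma^2a^2}2+\int(e^{-az}-1+az)\,e^{-\rho_0z}\,\nu(dz),$$

with $\Psi'(\rho_0+)\ge0$. Since $(e^{-y}-1+y)/y^2=\int_0^1(1-v)e^{-vy}dv$, the ratio $\Psi_0(a)/a^2$ is non-increasing. Hence $\sqrt{\Psi_0}$ is subadditive. We have $\Psi_0(\rho_0)=\gamma$ and $\Psi_0(\rho_q-\rho_0)=q$, so:

$$\Psi(2\rho_q)=\Psi_0\big(\rho_0+2(\rho_q-\rho_0)\big)\le(\sqrt\gamma+2\sqrt q)^2\le2q+2(\sqrt q+\sqrt\gamma)^2.$$

In the classical model, $\Psi(a)=ca-\int(1-e^{-az})\nu(dz)$. Computing $\Psi(2a)-2\Psi(a)$ gives the identity in (3). If $1<\theta<\infty$, put $y=\rho_0z$. The Lundberg equation gives $\int y\,d\nu=\theta\int(1-e^{-y})\,d\nu$. Using $(1-e^{-y})^2\le2(y-1+e^{-y})$ and the Cauchy–Schwarz inequality:

$$\gamma=\int(1-e^{-y})^2d\nu\le2(\theta-1)\int(1-e^{-y})\,d\nu\le2(\theta-1)\sqrt{\lambda\gamma}.\qquad\square$$

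### 6.1. Proof of Proposition 1.3

We prove a stronger inequality, in which the initial capital is randomized by an independent stretch of the process. Let $Q_r(z):=\sup_x\mathbb P[x\le Y_r\le x+z]$ be the concentration function of $Y_r$.

**Lemma 6.1.** *In the classical model, $\int Q_r(z)^2\,\nu(dz)\le4/r$ for all $r>0$.*

*Proof.* Let $D$ be the difference of two independent copies of $Y_{r/2}$, so that $\mathbb Ee^{i\xi D}=|\mathbb Ee^{i\xi Y_r}|$. The function $\Delta(v):=(1-|v|)_+$ is the Fourier transform of a probability measure, and $2\Delta\ge1$ on $[-\frac12,\frac12]$. Therefore:

$$Q_r(z)\le2\sup_x\mathbb E\,\Delta\Big(\frac{Y_r-x}z\Big)\le2\,\mathbb E\,\Delta\Big(\frac Dz\Big)\le2\,\mathbb P[|D|<z].$$

Let $g(z):=\mathbb E\operatorname{sgn}(D+z)$. By the symmetry of $D$, the function $g$ is odd and $g(z)=\mathbb P[-z<D\le z]$ for $z>0$. So $Q_r\le2g$ on $(0,\infty)$.

The variable $D$ is the sum of the points of a Poisson process $\Pi$ with intensity $\frac r2(\nu+\check\nu)$, where $\check\nu$ is the reflection of $\nu$. The sum $G:=\sum_{z\in\Pi}g(z)$ is centered, with variance $v:=r\int g^2d\nu<\infty$. By the Mecke formula (Theorem A.2):

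$$\mathbb E[G\operatorname{sgn}D]=\frac r2\int g(z)\,\mathbb E[\operatorname{sgn}(D+z)]\,(\nu+\check\nu)(dz)=v.$$

The left side is at most $\sqrt v$, so $v\le1$. $\square$

**Lemma 6.2.** *In any model (1), let $Y'$ be an independent copy of $Y$. For all $y\in\mathbb R$ and $r,s,h>0$:*

$$\mathbb P\big[M_s\le y+Y'_r<M_{s+h}\big]\le\frac92\,(1+\sqrt{\gamma s})\,\frac h{\sqrt{rs}}. \tag{9}$$

*Proof.* Put $q:=5/(4s)$. We show that the left side is at most:

$$\frac{2h}{\sqrt r}\cdot\frac{\sqrt{\Psi(2\rho_q)-2q}}{1-e^{-5/4}}. \tag{10}$$

By Lemma 1.2 this suffices, because $2\sqrt{5/2}/(1-e^{-5/4})<9/2$.

• *The classical model.* By the compensation formula, for every $x\in\mathbb R$:

$$\mathbb P[M_s\le x<M_{s+h}]=\int_s^{s+h}\!\!\int\mathbb P[M_v\le x<z-Y_v]\,\nu(dz)\,dv.$$

The interval $[M_v,z-Y_v)$ has length at most $z$, and it is empty unless $Y_v+M_v<z$. By Theorem A.1(1), this last event has probability $\mathbb P[\overline Y_v<z]\le\mathbb P[\overline Y_s<z]$. We put $x=y+Y'_r$ and condition on $Y$. Then the left side of (9) is at most:

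$$h\int Q_r(z)\,\mathbb P[\overline Y_s<z]\,\nu(dz)\le\frac{2h}{\sqrt r}\Big(\int\mathbb P[\overline Y_s<z]^2\,\nu(dz)\Big)^{1/2}, \tag{11}$$

by the Cauchy–Schwarz inequality and Lemma 6.1. Let $\tau_z^+$ be the first passage time of $Y$ above $z$. Markov's inequality and Theorem A.1(2) give:

$$\mathbb P[\overline Y_s<z]\le\mathbb P[\tau_z^+\ge s]\le\frac{1-e^{-\rho_qz}}{1-e^{-qs}}.$$

Together with (3), this yields (10).

• *The general case.* Consider the classical models with:

$$\nu_n:=\nu|_{(1/n,\infty)}+n^2\sigma^2\delta_{1/n},\qquad c_n:=b+n\sigma^2+\int_{(1/n,1]}z\,\nu(dz).$$

Their Laplace and characteristic exponents converge to those of $Y$. In particular $c_n>0$ for large $n$, since $\Psi$ takes positive values. By convexity, the corresponding quantities (10) converge too.

The processes converge in law in the Skorokhod space (Theorem A.1(4)), and $Y$ almost surely has no jump at $s$ or $s+h$. So the vectors $(M_s,M_{s+h},Y'_r)$ converge in law. By the portmanteau theorem, (10) bounds $\mathbb P[M_s<y+\varepsilon+Y'_r<M_{s+h}]$ for every $\varepsilon$. We let $\varepsilon\downarrow0$ and apply Fatou's lemma. $\square$

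To prove Proposition 1.3, restart the process at time $t/2$ and apply (9) with $y=u$ and $r=s=t/2$. $\square$

### 6.2. Proof of Theorem 2.1

The main step is a variance bound for short intervals.

**Proposition 6.3.** *Let $0<t\le T/16$, $0<h\le T/32$ and $I=(t,t+h)$. Then:*

$$\operatorname{Var}\hat K_w(I)\le550\,(1+\sqrt{\gamma t})\,\frac hT\;\mathbb E[w_\tau^2\mathbf 1_{\tau\in I}].$$

*Proof.* We build an auxiliary estimator by gluing pieces of the observed path. The pieces become shorter and more numerous as time $t$ approaches.

• *The pieces.* Let $s_j:=4^{-j}t$, and choose $J\ge1$ with $s_J\le h$. Cut $[0,t+h]$ at the points $t-s_1,\dots,t-s_J$. The successive parts have lengths:

$$r_j:=3\cdot4^{-j}t\quad(1\le j\le J),\qquad r_{J+1}:=s_J+h\le2h.$$

Set:

$$n:=\Big\lfloor\frac T{4t}\Big\rfloor,\qquad n_j:=3^{j-1}n\quad(1\le j\le J),\qquad n_{J+1}:=\Big\lfloor\frac T{8h}\Big\rfloor.$$

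All the $n_j$ are at least $4$. Since $\lfloor x\rfloor\ge4x/5$ for $x\ge4$, we have $nt\ge T/5$ and $n_{J+1}\ge T/(10h)$. Moreover:

$$\sum_{j=1}^{J+1}n_jr_j\le nt\sum_{j\ge1}\Big(\frac34\Big)^j+\frac T4\le T.$$

So we can choose pairwise disjoint subintervals of $[0,T]$, with $n_j$ of them of length $r_j$ for each $j$. The increment paths of $Y$ on these $n_j$ intervals are the *pieces of level $j$*. All pieces are independent.

• *The auxiliary estimator.* For $\mathbf k\in\prod_{j\le J+1}\{1,\dots,n_j\}$, glue piece $k_1$ of level $1$, then piece $k_2$ of level $2$, and so on. This gives a copy $Y^{\mathbf k}$ of $Y$ on $[0,t+h]$. Let $A_{\mathbf k}$ be the event that the ruin time of $u+Y^{\mathbf k}$ lies in $I$. Let $F_{\mathbf k}$ be the penalty of this path on $A_{\mathbf k}$, and $0$ elsewhere. Let $Z$ be the average of all the $F_{\mathbf k}$.

Appending the unused parts of the record extends $Y^{\mathbf k}$ to $[0,T]$. The extended path has the law of $Y$, and it has the same claims and the same terminal value as $Y$. By (5), $\mathbb E[F_{\mathbf k}\mid\mathcal E_T]=\hat K_w(I)$ for every $\mathbf k$. Hence:

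$$\operatorname{Var}\hat K_w(I)\le\operatorname{Var}Z.$$

• *Covariances.* For two index vectors, let $\mathcal S:=\{j:k_j=k'_j\}$. If $\mathcal S$ is empty, $F_{\mathbf k}$ and $F_{\mathbf k'}$ are independent. Otherwise, since $F_{\mathbf k}F_{\mathbf k'}\le\frac12(F_{\mathbf k}^2\mathbf 1_{A_{\mathbf k'}}+F_{\mathbf k'}^2\mathbf 1_{A_{\mathbf k}})$, we have:

$$\operatorname{Cov}(F_{\mathbf k},F_{\mathbf k'})\le\beta(\mathcal S)\,\mathbb E[w_\tau^2\mathbf 1_{\tau\in I}], \tag{12}$$

for any number $\beta(\mathcal S)$ that bounds $\mathbb P[A_{\mathbf k'}\mid Y^{\mathbf k}]$. We set $\beta(\emptyset)=0$, and $\beta(\mathcal S)=1$ if $J+1\in\mathcal S$.

In the remaining cases, let $j:=\max\mathcal S\le J$ and $\kappa:=\frac92(1+\sqrt{\gamma t})$. After time $t-s_j$, the increments of $Y^{\mathbf k'}$ form a copy of $Y$ that is independent of $Y^{\mathbf k}$ and of the past of $Y^{\mathbf k'}$. Let $\widetilde M$ be the process $M$ for this copy. Then:

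$$A_{\mathbf k'}\subset\big\{\widetilde M_{s_j}\le u+Y^{\mathbf k'}_{t-s_j}<\widetilde M_{s_j+h}\big\}.$$

Suppose that $\mathcal S\ne\{1,\dots,j\}$, and let $i<j$ be the smallest level outside $\mathcal S$. Condition on $Y^{\mathbf k}$ and on the pieces of $Y^{\mathbf k'}$ with levels in $\{1,\dots,j\}\setminus\{i\}$. Then $u+Y^{\mathbf k'}_{t-s_j}$ is a constant plus a copy of $Y_{r_i}$, independent of $\widetilde M$. By Lemma 6.2, we can take:

$$\beta(\mathcal S)=\frac{\kappa h}{\sqrt{r_is_j}}.$$

If $\mathcal S=\{1,\dots,j\}$, we apply Proposition 1.3 to the path restarted at time $t-s_j$, and we take $\beta(\mathcal S)=2\kappa h/s_j$.

• *Summation.* The variance of $Z$ is the mean of the covariances when $\mathbf k$ and $\mathbf k'$ are drawn independently and uniformly. The events $\{l\in\mathcal S\}$ are then independent, with probabilities $1/n_l\le1/4$. The case indexed by $(i,j)$ has probability at most $4^{1-i}/n_j$, and the case $\mathcal S=\{1,\dots,j\}$ has probability at most $4^{1-j}/n_j$. For each $j$:

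$$\sum_{i<j}\frac{4^{1-i}}{\sqrt{r_i}}+\frac{2\cdot4^{1-j}}{\sqrt{s_j}}=\frac1{\sqrt t}\Big(\frac4{\sqrt3}(1-2^{1-j})+4\cdot2^{1-j}\Big)\le\frac4{\sqrt t}.$$

Therefore the mean of $\beta(\mathcal S)$ is at most:

$$\frac1{n_{J+1}}+\sum_{j=1}^J\frac{\kappa h}{n_j\sqrt{s_j}}\cdot\frac4{\sqrt t}\le\frac{10h}T+\frac{4\kappa h}{nt}\sum_{j\ge1}\frac{2^j}{3^{j-1}}\le(10+120\kappa)\frac hT.$$

Since $10+120\kappa\le550(1+\sqrt{\gamma t})$, the result follows from (12). $\square$

*Proof of Theorem 2.1.* Fix $0<a<T/16$, and divide $(a,T/16)$ into $2^m$ intervals $I$ of equal length $|I|$. Almost surely, $\hat K_1$ charges none of their endpoints, because its mean measure has no atoms. The sums $\Sigma_m:=\sum_I\hat K_1(I)^2/|I|$ increase with $m$. By Propositions 1.3 and 6.3, for $m\ge1$:

$$\mathbb E\Sigma_m\le(1+\sqrt{\gamma T})\Big(\frac9a+\frac{550}T\Big).$$

So $\sup_m\Sigma_m$ is almost surely finite. The histograms of $\hat K_1$ are then bounded in $L^2$, and they converge weakly to $\hat K_1$. Thus $\hat K_1$ has a density on $(a,T/16)$. Letting $a\downarrow0$ proves absolute continuity on $(0,T/16)$. The same follows for $\hat K_w$, which is finite and absolutely continuous with respect to $\hat K_1$.

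By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $t<T/16$, the ratio $\hat K_w((t,t+h))/h$ tends almost surely to $\hat p_w(t)$ as $h\downarrow0$. Its mean tends to $p_w(t)$, and $\mathbb E[w^2_\tau\mathbf 1_{t<\tau<t+h}]/h$ tends to $p_{w^2}(t)$. We divide the bound of Proposition 6.3 by $h^2$ and apply Fatou's lemma to get (7). In the classical model with $w=1$, these limits hold at every $t<T/16$ by right-continuity.

For $t\ge T/16$, we have $\hat p_w(t)=0$. The Cauchy–Schwarz inequality and Proposition 1.3 give:

$$p_w(t)^2\le p(t)\,p_{w^2}(t)\le144\,(1+\sqrt{\gamma t})\,\frac{p_{w^2}(t)}T.\qquad\square$$

**Remark 6.4** (Stochastic income). The argument also covers the model of Su, Shi and Wang (2019), in which an independent compound Poisson income is added to (2), and $c\ge0$. All jumps are then shuffled. The income can only reduce $Q_r$, so (11) remains valid. If $Y_1$ has mean $m>0$ and finite variance $v$, Chebyshev's inequality gives $\mathbb P[\overline Y_s<z]^2\le\mathbf 1_{z>ms/2}+4v/(m^2s)$. So (9) holds with $2(2\lambda\mu/m+4\lambda v/m^2)^{1/2}$ in place of $\frac92(1+\sqrt{\gamma s})$. The rest of the proof is unchanged. The risk is again at most a constant times $p_{w^2}(t)/T$, but this constant depends on the model.

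### 6.3. Other proofs of Section 2

*Proof of Corollary 2.2.* Here $\gamma=0$. The first bound is the integral of (7), and the last is the integral of its square root. The supremum in (8) equals $(\int e^{-\delta s}|\hat p_w-p_w|\,ds)^2$. The two remaining bounds then follow from (7) and the inequalities:

$$\Big(\int_0^t|g|\Big)^2\le t\int_0^tg^2,\qquad\Big(\int_0^\infty e^{-\delta s}|g(s)|\,ds\Big)^2\le\frac1\delta\int_0^\infty e^{-\delta s}g(s)^2\,ds.\qquad\square$$

*Proof of Proposition 2.5.* Fix $t<T/16$. By (6), $\hat p(t)$ is a function of the Poisson process of claims, whose intensity is $T\nu$. It is bounded by $N_T/T$, and its mean is $p(t)$ for every finite measure $\nu$.

Replace $\nu$ by $\nu+\sum_{i\le k}\varepsilon_i\delta_{z_i}$ in this identity, and take the right derivative at $0$ in each $\varepsilon_i$. With the notation of Theorem A.2, we find that $T^k\,\mathbb E[D^k_{z_1,\dots,z_k}\hat p(t)]$ is a derivative of $p(t)$, so it does not depend on $T$. Call it $H(t,z_1)$ when $k=1$. Theorem A.2 gives:

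$$\operatorname{Var}\hat p(t)=\sum_{k\ge1}a_k(t)\,T^{-k},\qquad a_1(t)=\int H(t,z)^2\,\nu(dz),$$

where the $a_k(t)\ge0$ do not depend on $T$. Let $\hat\nu:=T^{-1}\sum_k\delta_{X_k}$, and set, for all $t>0$:

$$R_T(t):=\hat p(t)-p(t)-\int H(t,z)\,(\hat\nu-\nu)(dz).$$

Theorem 2.1 with $T=17t$ shows that $a_1\le550p$. It also shows that, for $T\ge17t$:

$$T\,\mathbb ER_T(t)^2=T\sum_{k\ge2}a_k(t)T^{-k}\le550\,p(t)\,\frac{17t}T.$$

For all $t$ and $T$, we have $T\,\mathbb ER_T(t)^2\le2200\,p(t)$. So $T\,\mathbb E\|R_T\|_{L^2}^2\to0$ by dominated convergence. The linear term is $1/T$ times a centered compound Poisson sum in $L^2(\mathbb R_+)$, with $\int\|H(\cdot,z)\|_{L^2}^2\,\nu(dz)\le550$. The central limit theorem in Hilbert spaces applies to it. $\square$

### 6.4. Proof of Theorem 3.1

By Lemma 1.2, $\gamma\le4\eta^2\lambda$ on $\mathcal C(\lambda,\eta)$. Theorem 2.1 and the Cauchy–Schwarz inequality bound the risk of $\hat p$ by $\{550(1+2\eta\sqrt{\lambda t})\,t/T\}^{1/2}$. The risk is also at most $2$. This proves the upper bound.

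For the lower bound, we change units so that $c=t=1$, and we put $\Lambda:=\eta\sqrt\lambda$.

• *First case: $\Lambda<2000$.* Take any $u\le1$ and claims of size $3$. Take the intensities $1/6$ and $(1+a)/6$, with $a:=1\wedge T^{-1/2}$. Both models lie in $\mathcal C(\lambda,0)$. Any claim before time $1$ causes ruin, so the two values of $\mathbb P[\tau\le1]$ differ by at least $e^{-1/3}a/6$. The Kullback–Leibler divergence is at most $Ta^2/6\le1/6$. Theorem A.3 with $K=1$ bounds the risk below by a constant times $a$, as required.

• *Second case: $\Lambda\ge2000$.* Let $K:=\lfloor\Lambda/2000\rfloor$ and $u:=\eta/2$. Choose $2K$ disjoint intervals:

$$B_k=\Big(t_k-\frac{20}\Lambda,\ t_k+\frac{20}\Lambda\Big]\subset(0.96,\,1].$$

We use two independent streams of claims. *Ordinary* claims have size $(2+\eta)/\lambda$ and rate $\lambda/2$. *Special* claims have sizes $z_k:=\eta(1-t_k)/2$ and rates $\beta_k$. For $e\in\{-1,1\}^K$, these rates are:

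$$\beta_{2l-1}=\frac{1+ae_l}{8K},\qquad\beta_{2l}=\frac{1-ae_l}{8K},\qquad a:=\frac12\Big(1\wedge\sqrt{K/T}\Big).$$

Their sum is $1/4$, and all these models lie in $\mathcal C(\lambda,\eta)$.

Let $\xi$ be the centered sum of the ordinary claims. Its variance at time $1$ is at most $4.5/\lambda$. By Kolmogorov's maximal inequality, $\sup_{s\le1}|\xi_s|<10\eta/\Lambda$ with probability at least $0.955$.

Let $\pi_k$ be the law of $\tau$ on $[0,1]$, given that exactly one special claim occurs in $[0,1]$ and that its size is $z_k$. It does not depend on $e$. The arrival time $V$ of this claim is uniform, and:

$$U_s=\frac\eta2(t_k-s)-\xi_s+z_k\mathbf 1_{s<V},\qquad s\le1.$$

If $V\le0.96$ and the bound on $\xi$ holds, then $\tau\in B_k$. Hence $\pi_k(B_k)\ge0.9$, and the other intervals have total $\pi_k$-mass at most $0.1$. For real numbers $x_k$, it follows that:

$$\sum_l\Big|\sum_kx_k\pi_k(B_l)\Big|\ge0.8\sum_k|x_k|.$$

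Now take two sign vectors $e,e'$ with rate vectors $\beta,\beta'$. Expand the law of $\tau$ on $[0,1]$ according to the number $j$ of special claims in $[0,1]$. The terms with $j=0$ are equal. The term with $j=1$ is $e^{-1/4}\sum_k\beta_k\pi_k$. For $j\ge2$, the two terms differ in total variation norm by at most:

$$\frac{e^{-1/4}}{j!}\,\|\beta^{\otimes j}-\beta'^{\otimes j}\|_{\ell^1}\le\frac{e^{-1/4}\,4^{1-j}}{(j-1)!}\,\|\beta-\beta'\|_{\ell^1}.$$

With $d_H$ the Hamming distance, we have $\|\beta-\beta'\|_{\ell^1}=a\,d_H(e,e')/(2K)$. Therefore:

$$\int_0^1|p^{e}-p^{e'}|\ge e^{-1/4}\big(0.8-(e^{1/4}-1)\big)\|\beta-\beta'\|_{\ell^1}\ge\frac a{5K}\,d_H(e,e').$$

When $d_H(e,e')=1$, the Kullback–Leibler divergence is at most $2Ta^2/K\le1/2$. By Theorem A.3, the risk is at least $a/40$. Since $K\asymp1+\Lambda$, this is the required bound. $\square$

### 6.5. Proofs of Section 4

*Proof of Theorem 4.1.* Let $L(x):=c^{-1}\#\{s\in[0,t\wedge\tau):U_s=x\}$ be the occupation density of the surplus. It vanishes for $x<0$. Put:

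$$g_1(x,z):=L(x)\mathbf 1_{z>x},\qquad g_2(x,z):=L(z-x).$$

The compensation formula, and the argument that gave (6), provide the versions:

$$f_i(x)=\mathbb E\int g_i(x,z)\,\nu(dz),\qquad\hat f_i(x)=\frac1T\sum_k\mathbb E^*g_i^{(k)}(x,X_k),$$

where $g_i^{(k)}$ is computed from $U^{(k)}$.

Cut $n:=\lfloor T/(2t)\rfloor\ge T/(4t)$ pieces of length $t$ out of $[0,T/2]$. Let $\bar g_i$ be the average of $g_i$ over these pieces, each started from $u$. Let $Z:=\frac2T\sum_k\bar g_i(x,X_k)$, where the sum runs over the claims that arrive in $(T/2,T]$. Given $\mathcal E_T$, the arrival times are i.i.d. uniform, so $\mathbb E[Z\mid\mathcal E_T]=\hat f_i(x)$. Also $\mathbb EZ=f_i(x)$. Conditioning on the first half of the record gives:

$$\mathbb E\big(\hat f_i(x)-f_i(x)\big)^2\le\operatorname{Var}Z\le\frac{4t}T\,\mathbb E\Big(\int g_i(x,z)\,\nu(dz)\Big)^2+\frac2T\,\mathbb E\int g_i(x,z)^2\,\nu(dz). \tag{13}$$

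Let $G(v,y)$ be the mean of $L(y)$ when the initial capital is $v$. The strong Markov property at the successive visits to a level gives, for $v,y\ge0$:

$$\mathbb E[L(v)L(y)]\le\mathbb E[L(v)]\,G(v,y)+\mathbb E[L(y)]\,G(y,v). \tag{14}$$

• *Second term of (13).* Let $\Gamma(y):=c^{-1}\mathbb E\sum_{s\ge0:\,Y_s=y}e^{-s/t}$. By Theorem A.1(2), $\Gamma(y)=e^{-\rho_{1/t}y}\,\Gamma(0)$ for $y>0$. Moreover $\int_0^\infty\Gamma\le\int_0^\infty e^{-s/t}ds=t$. So $G(v,v)\le e\,\Gamma(0)\le e\,t\rho_{1/t}$. By (14):

$$\mathbb E\int g_i(x,z)^2\,\nu(dz)\le2e\,t\rho_{1/t}\,f_i(x).$$

• *First term of (13).* The function $L$ is right-continuous. By Fatou's lemma and Theorem A.1(3), $G(v,y)\le W(v)-W((v-y)-)$ for all $v,y\ge0$, where $W$ is the scale function.

Let $i=1$. Since $W$ is non-decreasing with Laplace transform $1/\Psi$, we have $W(x)\le e/(x\Psi(1/x))$. Under Assumption 1:

$$\Psi(1/x)\ge\int(e^{-z/x}-1+z/x)\,\nu(dz)\ge e^{-1}\nu((x,\infty)).$$

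So $\nu((x,\infty))\,G(x,x)\le e^2/x$, and (14) gives $\mathbb E(\int g_1d\nu)^2\le2e^2f_1(x)/x$.

Let $i=2$. For each $v\ge0$, the function:

$$x\mapsto\int_{[x,\infty)}\big\{W(v)-W((v-z+x)-)\big\}\,\nu(dz)$$

is non-increasing. By Theorem A.1(3) and the compensation formula, its integral over $(0,\infty)$ is the ruin probability from $v$. So its value at $x$ is at most $1/x$. Integrating (14) at the levels $z-x$ and $z'-x$ against $\nu(dz)\nu(dz')$ gives $\mathbb E(\int g_2d\nu)^2\le2f_2(x)/x$.

Since $8e^2<60$, the pointwise bound follows from (13).

Finally, $\mathbb EL(y)\le G(y,y)\le e\,t\rho_{1/t}$, and $L$ vanishes outside $[0,u+ct]$. So $f_1$ is bounded with compact support, and $f_2(x)\le e\,t\rho_{1/t}\,\nu([x,x+u+ct])$. Integrating the square root of the pointwise bound gives the $L^1$ rates. $\square$

*Proof of Proposition 4.2.* Let $z_0:=u+3ct/4$, $z_1:=u+7ct/8$ and $\lambda:=c/(2z_1)$. Let the claims have a density $f\le2/(z_1-z_0)$ on $[z_0,z_1]$. Write $S_1<S_2$ for the first two arrival times. Two claims before time $t$ always cause ruin. So on $\{\tau\le t\}$, ruin is caused by the first claim or by the second, and in the latter case $U_{\tau-}\le ct/4$.

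For each pair, we give a function of the pair whose law on $\{\tau\le t\}$, restricted to $[z_0,z_1]$, has density $\omega(z)f(z)$:

- $u+c\tau+|U_\tau|$, with $\omega(z)=\mathbb P[u+cS_1<z]$;
- $u+c\tau-U_{\tau-}$, with $\omega(z)=\mathbb P[u+cS_1\ge z,\ S_2\le t]$;
- $(U_{\tau-}+|U_\tau|)\mathbf 1\{U_{\tau-}>ct/4\}$, with $\omega(z)=\mathbb P[ct/4<u+cS_1<z]$.

In each case, $\omega$ does not depend on $f$, and it is bounded below on $[z_0,z_1]$ by some $\omega_0>0$. Hence the laws of the pair under $f$ and $f'$ differ by at least $\omega_0\|f-f'\|_{L^1}$ in total variation norm.

Divide $[z_0,z_1]$ into $2K$ equal cells. For $e\in\{-1,1\}^K$, let $f_e$ equal $(1\pm e_l/2)/(z_1-z_0)$ on the $l$-th pair of cells. Then $\|f_e-f_{e'}\|_{L^1}=d_H(e,e')/K$. When $d_H(e,e')=1$, the divergence is at most $2\lambda T/K$. For $K\ge4\lambda T$, Theorem A.3 bounds the risk below by $\omega_0/8$. $\square$

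## Appendix A: Miscellaneous results

**Theorem A.1** (Kyprianou (2014), Chapters 3 and 8, for 1–3; Kallenberg (2002), Chapter 15, for 4). *Let $Y$ be as in (1).*

1. *$Y_t+M_t$ has the same law as $\overline Y_t$. This holds for every Lévy process.*
2. *For $q,z>0$, the first passage time above $z$ satisfies $\mathbb Ee^{-q\tau_z^+}=e^{-\rho_qz}$.*
3. *Under Assumption 1, there is a non-decreasing right-continuous function $W$, zero on $(-\infty,0)$, with Laplace transform $1/\Psi$ on $(0,\infty)$. From the capital $v\ge0$, the expected occupation measure of $U$ before ruin has density $y\mapsto W(v)-W(v-y)$ on $[0,\infty)$.*
4. *If Lévy processes converge in law at time $1$, they converge in law in the Skorokhod space.*

**Theorem A.2** (Last and Penrose (2017), Chapters 4 and 18). *Let $\Pi$ be a Poisson process with finite intensity measure $m$. For bounded measurable $g$:*

$$\mathbb E\sum_{z\in\Pi}g(z,\Pi)=\int\mathbb E\,g(z,\Pi+\delta_z)\,m(dz).$$

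*Let $F(\Pi)$ be square integrable, let $D_zF:=F(\Pi+\delta_z)-F(\Pi)$, and let $D^k$ denote the iterates of $D$. Then $F-\mathbb EF$ is a sum of orthogonal terms, indexed by $k\ge1$, with variances $\frac1{k!}\int(\mathbb ED^kF)^2\,dm^{\otimes k}$. The first term is $\int\mathbb E[D_zF]\,(\Pi-m)(dz)$.*

**Theorem A.3** (Assouad's lemma, see Tsybakov (2009), Section 2.7). *Consider models indexed by $e\in\{-1,1\}^K$, whose targets are at distance at least $\alpha\,d_H(e,e')$ in some metric. Suppose that the Kullback–Leibler divergence is at most $1/2$ whenever $d_H(e,e')=1$. Then every estimator has maximal expected error at least $\alpha K/8$.*

We apply it with the usual bound for Poisson processes. For two classical models with the same premium rate and $\nu\ll\nu'$, the divergence between the observations on $[0,T]$ is at most $T\int(d\nu/d\nu'-1)^2\,d\nu'$.

## References

- BOGDAN, K., GRZYWNY, T. and RYZNAR, M. (2010). Heat kernel estimates for the fractional Laplacian with Dirichlet conditions. *The Annals of Probability* **38** 1901–1923.
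- DICKSON, D. C. M. and WILLMOT, G. E. (2005). The density of the time to ruin in the classical Poisson risk model. *ASTIN Bulletin* **35** 45–60.
- DONEY, R. A. and RIVERO, V. (2013). Asymptotic behaviour of first passage time distributions for Lévy processes. *Probability Theory and Related Fields* **157** 1–45.
- DUSSAP, F. (2022). Nonparametric estimation of the expected discounted penalty function in the compound Poisson model. *Electronic Journal of Statistics* **16** 2124–2174.
- ESSEEN, C.-G. (1968). On the concentration function of a sum of independent random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **9** 290–308.
- FREES, E. W. (1986). Nonparametric estimation of the probability of ruin. *ASTIN Bulletin* **16** S81–S90.
- FREES, E. W. (1994). Estimating densities of functions of observations. *Journal of the American Statistical Association* **89** 517–525.
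- GERBER, H. U. and SHIU, E. S. W. (1998). On the time value of ruin. *North American Actuarial Journal* **2** 48–72.
- GILES, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* **56** 607–617.
- GINÉ, E. and MASON, D. M. (2007). On local U-statistic processes and the estimation of densities of functions of several sample variables. *The Annals of Statistics* **35** 1105–1145.
- HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics* **19** 293–325.
- IRIE, H. and SHIMIZU, Y. (2024). Approximation and estimation of scale functions for spectrally negative Lévy processes. arXiv:2402.13599.
- KALLENBERG, O. (1973). Canonical representations and convergence criteria for processes with interchangeable increments. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **27** 23–36.
- KALLENBERG, O. (2002). *Foundations of Modern Probability*, 2nd ed. Springer, New York.
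- KYPRIANOU, A. E. (2014). *Fluctuations of Lévy Processes with Applications*, 2nd ed. Springer, Heidelberg.
- LAST, G. and PENROSE, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press, Cambridge.
- LOISEL, S., MAZZA, C. and RULLIÈRE, D. (2008). Robustness analysis and convergence of empirical finite-time ruin probabilities and estimation risk solvency margin. *Insurance: Mathematics and Economics* **42** 746–762.
- QIN, L. and PITTS, S. M. (2012). Nonparametric estimation of the finite-time survival probability with zero initial capital in the classical risk model. *Methodology and Computing in Applied Probability* **14** 919–936.
- SU, W., SHI, B. and WANG, Y. (2019). Estimating the Gerber–Shiu function under a risk model with stochastic income by Laguerre series expansion. *Communications in Statistics - Theory and Methods* 1–23.
- SU, W., YONG, Y. and ZHANG, Z. (2019). Estimating the Gerber–Shiu function in the perturbed compound Poisson model by Laguerre series expansion. *Journal of Mathematical Analysis and Applications* **469** 705–729.
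- TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
- YANG, Y., SU, W. and ZHANG, Z. (2019). Estimating the discounted density of the deficit at ruin by Fourier cosine series expansion. *Statistics & Probability Letters* **146** 147–155.
- ZHANG, Z. (2017). Nonparametric estimation of the finite time ruin probability in the classical risk model. *Scandinavian Actuarial Journal* **2017** 452–469.
- ZHANG, Z. and SU, W. (2018). A new efficient method for estimating the Gerber–Shiu function in the classical risk model. *Scandinavian Actuarial Journal* **2018** 426–449.
- ZHANG, Z. and SU, W. (2019). Estimating the Gerber–Shiu function in a Lévy risk model by Laguerre series expansion. *Journal of Computational and Applied Mathematics* **346** 133–149.
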